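\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[onehalfspacing]{setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Rev}{\text{\textsc{Rev}}}
\newcommand{\SRev}{\text{\textsc{SRev}}}
\newcommand{\ERev}{\text{\textsc{ERev}}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{The Worst Case of Running\\ Independent Markets Separately}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller operates $m$ independent markets, each with any number of
independent buyers, arbitrary finitely supported valuations, and an arbitrary
downward-closed feasibility constraint; values add across markets. We show
that the fraction of the optimal Bayesian revenue guaranteed by running each
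market separately is determined by one explicit problem: selling $m$
equal-revenue goods to a single buyer who cannot overstate his values. The
resulting bound is exact when production costs are allowed. It lies between
$74\%$ and $75.6\%$ for two markets, it is at least $1/(1+1/2+\dots+1/m)$ for
$m$ markets, and its reciprocal is $\log m-\log\log\log m+O(1)$. Separate
mechanisms together with one entry fee per buyer guarantee $1/6$ for every
$m$.
\end{abstract}

\tableofcontents

\section{Introduction}

A seller who is active in several unrelated markets usually designs each of
them on its own. This is not optimal, even when a buyer's values in one market
say nothing about his values in another: bundling two independent goods can
already earn more than selling them separately. How much can the seller lose
by ignoring such links?

The question has been studied mainly when each market consists of a single
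good. For one buyer and two independent goods, Hart and Nisan (2017) proved
that separate selling guarantees $50\%$ of the optimal revenue. Hart and Reny
(2019) raised this to $62\%$, and to $73\%$ for regular distributions. The
latter bounds rest on Myerson's (1981) solution of the one-good problem. But a
market may itself be a combinatorial auction, with many goods, correlated
values, complementarities, and competing buyers. We then have no useful
description of its optimal mechanism, let alone of the optimal mechanism for
several markets together.

It turns out that no such description is needed. Whatever happens inside the
markets, the gain from linking them is bounded by the gain in one simple
environment. In that environment there is a single buyer, each market is
replaced by one \emph{equal-revenue} good (whose value exceeds $z\geq1$ with
probability $1/z$), and the buyer can understate his values but cannot
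overstate them. Let $\gamma_m$ be the optimal revenue per good when there are
$m$ such goods; Section \ref{s:benchmark} gives the precise definition.

\begin{quote}
\noindent\textbf{Main Result.} \emph{Consider $m$ independent markets with any
number of independent buyers, finitely many types and outcomes,
downward-closed feasibility constraints, and values that add across markets.
Running an optimal Bayesian mechanism in each market separately guarantees the
fraction $1/\gamma_m$ of the optimal revenue. When production costs are
allowed no larger fraction is guaranteed, even with one additive buyer.
Moreover, $74\%<1/\gamma_2<75.6\%$,}
\[
\gamma_m\leq 1+\frac12+\dots+\frac1m,\qquad\text{\emph{and}}\qquad
\gamma_m=\log m-\log\log\log m+O(1).
\]
\end{quote}

\noindent See Theorems \ref{th:main}, \ref{th:constants}, and
\ref{th:asymptotic}. Theorem \ref{th:main} in fact identifies the worst case
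for every given vector of separate revenues, equal or not.

Thus neither competition among buyers, nor complementarities, nor irregular
distributions make separate selling perform worse than it can with one additive
buyer and costly goods. For two markets, the guarantee in this generality is
above the $73\%$ that Hart and Reny obtained for two regular goods. The
logarithmic loss for many markets can be repaired with a single link per
buyer: in the same model, suitable separate mechanisms plus an entry fee
guarantee $1/6$ of the optimal revenue (Theorem \ref{th:fee}).

We do not have a closed form for $\gamma_m$, which is the value of an
infinite-dimensional linear program. Also, our exact worst-case examples use
production costs. For costless goods all the guarantees hold and the
asymptotic formula is still tight, but we do not determine the exact guarantee
for a given $m$.

\subsection{Some Related Work}

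For one additive buyer and $m$ independent goods, Li and Yao (2013) showed
that separate selling loses a factor of order $\log m$. Giannakopoulos and
Hahn (2026) recently bounded this factor by the harmonic number $H_m$, which
gives a guarantee of $2/3$ for two goods. They also showed that the exact
guarantee for two identically distributed goods is about $78.2\%$. For many
additive buyers and independent goods, Babaioff, Immorlica, Lucier, and
Weinberg (2020) bound the factor by $\log m+6$, and for two goods Hart and
Nisan (2017) bound it by $2$. For two independent \emph{groups} of goods and
one additive buyer, the best guarantee we know of is $50\%$ (Hart and Nisan
2017, Theorem 7). Bounds that depend on the two separate revenues appear in
Hart and Reny (2019, Appendix B) and Kupfer (2017). Without independence no
positive fraction is guaranteed (Hart and Nisan 2013).

Constant guarantees for any number of independent goods are known when
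separate selling is supplemented by bundling, for one buyer (Babaioff et al.\
2020; see Huang 2026 and Giannakopoulos and Hahn 2026 for the current
constants), or by entry fees, for many additive buyers (Yao 2015; Cai,
Devanur, and Weinberg 2021). Theorem \ref{th:fee} is a counterpart in which
goods are replaced by whole markets.

We use two existing ideas. The first is to read the multipliers of the
incentive constraints as a flow on types (Cai et al.\ 2021) and as the
transition rates of a Markov chain. The latter is due to Carroll (2017), who
restarts the chains of several screening problems on a \emph{common} clock in
order to build a correlated distribution for which separate selling is
optimal. We stop the chains on \emph{independent} clocks, and treat the clocks
as the buyer's values in a new problem. The second idea is to let a buyer be
represented by a surrogate type whose distribution is preserved (Bei and Huang
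2011; Hartline, Kleinberg, and Malekian 2015). We combine it with ex ante
supply constraints, in the spirit of Alaei (2014).

\subsection{Organization of the Paper}

Section \ref{s:prelim} sets up the model and the benchmark problem, and
Section \ref{s:overview} sketches the argument. The bound is proved for one
buyer in Section \ref{s:one} and for many buyers in Section \ref{s:many}.
Section \ref{s:complete} shows that it is exact. Section \ref{s:constants}
estimates $\gamma_m$, and Section \ref{s:fee} deals with entry fees. The
asymptotic formula is derived in Appendix \ref{s:asymptotic}.

\section{Preliminaries}\label{s:prelim}

\subsection{The Model}

A \emph{market} $M$ has buyers $j=1,\dots,n$. Buyer $j$ has a finite set $A_j$
of personal outcomes, which includes the null outcome $\varnothing$, and a
finite set $\Theta_j$ of types. Types are independent across buyers, and
$f_j(x)>0$ is the probability of type $x\in\Theta_j$. The value of $a\in A_j$
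to type $x$ is an arbitrary real number $v_j(x,a)$, with
$v_j(x,\varnothing)=0$; values extend linearly to lotteries. The nonempty set
$A\subseteq A_1\times\dots\times A_n$ of feasible outcomes is \emph{downward
closed}: replacing any coordinate of a feasible outcome by $\varnothing$ gives
a feasible outcome.

If supplying $a$ to buyer $j$ has a known \emph{production cost}, we subtract
that cost from $v_j(x,a)$ and from the payment. Revenue then means revenue net
of costs. This is one reason for allowing negative values.

A \emph{mechanism} assigns to each profile of reported types a lottery over
$A$ and a payment from each buyer. Buyers are risk neutral, with quasi-linear
utilities. The mechanism is \emph{incentive compatible} (\textbf{IC}) if
truthful reporting is a Bayesian Nash equilibrium. It is \emph{individually
rational} (\textbf{IR}) if every type's interim expected payoff is
nonnegative. The \emph{optimal revenue} $\Rev(M)\geq0$ is the maximal expected
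total payment over all IC and IR mechanisms; it is the value of a finite
linear program.

Let $M_1,\dots,M_m$ be markets with the same buyers, where $m\geq2$. In the
\emph{joint market} $M_1\times\dots\times M_m$ each buyer has one type for
each market, and all these types are independent. An outcome consists of a
feasible outcome in each market, and a buyer's value is the sum of his $m$
values. We compare the optimal revenue of the joint market with the
\emph{separate revenue}
\[
\SRev(M_1,\dots,M_m):=\Rev(M_1)+\dots+\Rev(M_m).
\]

\subsection{The Benchmark Problem}\label{s:benchmark}

Throughout, $V=(V_1,\dots,V_m)$ has independent coordinates with
$\P[V_i\geq z]=1/z$ for $z\geq1$. Thus $V_i$ has density $z^{-2}$, and
$\log V_i$ is exponential with mean $1$. Inequalities between vectors are
coordinatewise, and $|z|:=\sum_i|z_i|$.

Given $r\in\R^m_+$, a \emph{downward mechanism with bounds} $r$ is a pair of
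bounded Borel functions $q:[1,\infty)^m\to\R^m$ and $s:[1,\infty)^m\to\R$ such
that, with $b(z):=q(z)\cdot z-s(z)$,
\begin{equation}\label{eq:down}
q(z)\leq r,\qquad b(z)\geq0,\qquad
b(z)\geq q(z')\cdot z-s(z')\quad\text{for all }z'\leq z.
\end{equation}
The buyer of type $z$ gets the quantities $q(z)$, which may be negative, and
pays $s(z)$. Only understatements need to be deterred. Define
\[
\Gamma(r):=\sup\E[s(V)],\qquad\gamma_m:=\frac1m\,\Gamma(1,\dots,1),
\]
where the supremum is over all downward mechanisms with bounds $r$. Theorem
\ref{th:constants}, whose proof uses only these definitions, shows that
$\gamma_m$ is finite.

\begin{lemma}\label{l:gamma}
The function $\Gamma$ is positively homogeneous, superadditive, and
nondecreasing, and $|r|\leq\Gamma(r)\leq\gamma_m|r|$.
\end{lemma}

\begin{proof}
The conditions (\ref{eq:down}) are linear, so mechanisms can be scaled and
added together with their bounds. The constant mechanism $q=r$, $s=|r|$ gives
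$\Gamma(r)\geq|r|$, and monotonicity follows. Finally, $\Gamma$ is symmetric,
and the $m$ cyclic shifts of $r$ add up to $(|r|,\dots,|r|)$. Hence
$m\Gamma(r)\leq|r|\,\Gamma(1,\dots,1)$.
\end{proof}

\section{Overview of the Proof}\label{s:overview}

The main step is to represent an arbitrary one-buyer market by an
equal-revenue good. We use an optimal dual solution of the market to construct
a random path of types $X(z)$, $z\geq1$. Stopping this path at an independent
equal-revenue ``time'' gives exactly the prior distribution. Along the path,
the value of every fixed outcome grows fast enough that imitating an earlier
point of the path is as attractive as understating one's value for a single
good. We take one such path for each market. Averaging any joint mechanism
over the paths, with the $m$ times held fixed, then yields a downward
mechanism with the same revenue.

Next we remove competition. In a given joint mechanism, a buyer's report
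entitles him to a lottery in each market. We treat these entitlements as
tickets in limited supply. Each market could sell its tickets on its own, and
the shadow prices of the supply constraints act as production costs. This
splits the problem into one-buyer problems with costs. Superadditivity of
$\Gamma$ puts them back together without loss.

For the converse, a costly good that only high types value can be used to
verify a report. So every downward mechanism can be implemented,
approximately, with ordinary incentive constraints. What remains is to
estimate $\gamma_m$, which no longer involves any unknown distribution.

\section{One Buyer}\label{s:one}

In this section we omit the buyer's index.

\begin{lemma}\label{l:embed}
For every one-buyer market $M$ there are a Markov process $(X(z))_{z\geq1}$ on
$\Theta$ and a function $h:\Theta\to\R$ with the following properties.
\begin{description}
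\item[(i)] If $V_1$ is an equal-revenue variable independent of the process,
then $X(V_1)$ has distribution $f$.
\item[(ii)] For every lottery $\pi$ over outcomes,
$\bigl(h(X(z))-v(X(z),\pi)\bigr)/z$ is a nonnegative supermartingale in $z$.
\item[(iii)] $\E[h(X(z))]\leq z\,\Rev(M)$ for all $z\geq1$.
\end{description}
\end{lemma}

\begin{proof}
Take optimal multipliers for the linear program defining $\Rev(M)$: let
$\sigma(x)\geq0$ be the multiplier of IR for type $x$, and $\lambda(y,x)\geq0$
that of the constraint that $y$ does not gain by reporting $x\neq y$. Payments
are free variables, so their coefficients in the Lagrangian vanish:
\begin{equation}\label{eq:flow}
f(x)+\sum_y\lambda(y,x)=\sigma(x)+\sum_y\lambda(x,y).
\end{equation}
Let $Q$ be the generator of the continuous-time Markov chain that jumps from
$x$ to $y$ at rate $\lambda(y,x)/f(x)$. Regard distributions as row vectors
and functions as column vectors, and put $v_a:=v(\cdot,a)$. Then
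(\ref{eq:flow}) says that $f(I-Q)=\sigma$; in particular, $\sigma$ is a
probability distribution. The coefficient in the Lagrangian of the probability
that $x$ gets $a$ is
\[
\Bigl(\sigma(x)+\sum_y\lambda(x,y)\Bigr)v_a(x)-\sum_y\lambda(y,x)v_a(y)
=f(x)\,\bigl((I-Q)v_a\bigr)(x).
\]
Strong duality therefore gives $\Rev(M)=f\Phi$, where
$\Phi(x):=\max_a((I-Q)v_a)(x)$.

Start the chain from $\sigma$, let $X(z)$ be its state at time $\log z$, and
put $h:=(I-Q)^{-1}\Phi$. Recall that
$(I-Q)^{-1}=\int_0^\infty e^{-t}e^{tQ}\dd t$. The distribution of $X(V_1)$ is
thus $\sigma(I-Q)^{-1}=f$, which is (i).

For (ii), let $\ell:=h-v(\cdot,\pi)$. Then $\psi:=(I-Q)\ell\geq0$ by the
definition of $\Phi$, and so for every $t\geq0$
\[
0\leq e^{-t}e^{tQ}\ell=\int_t^\infty e^{-u}e^{uQ}\psi\dd u\leq\ell.
\]
Together with the Markov property this is (ii). Taking $\pi=\varnothing$ in
(ii) gives $\E[h(X(z))]/z\leq\sigma h=f\Phi=\Rev(M)$.
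\end{proof}

\begin{proposition}\label{p:one}
For one-buyer markets with optimal revenues $R_1,\dots,R_m$,
\[
\Rev(M_1\times\dots\times M_m)\leq\Gamma(R_1,\dots,R_m).
\]
\end{proposition}

\begin{proof}
Take an IC and IR mechanism for the joint market. Let $\pi_i(x)$ be the
lottery that type $x=(x_1,\dots,x_m)$ gets in market $i$, let $s(x)$ be his
payment, and let $b(x)$ be his payoff. Apply Lemma \ref{l:embed} to each
market, with independent processes $X_i$ and functions $h_i$, and write
$X(z):=(X_1(z_1),\dots,X_m(z_m))$. Put
\[
\ell_i(x_i,x'):=h_i(x_i)-v_i(x_i,\pi_i(x'))\geq0,
\]
and define, for $z\in[1,\infty)^m$,
\[
\bar s(z):=\E[s(X(z))],\qquad
\bar q_i(z):=R_i-\frac1{z_i}\,\E[\ell_i(X_i(z_i),X(z))].
\]
These functions are bounded and continuous, and $\bar q_i\leq R_i$. By (i),
$\E[\bar s(V)]$ is the revenue of the given mechanism. It remains to verify the
last two conditions in (\ref{eq:down}).

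The payoff $\bar b(z)=\bar q(z)\cdot z-\bar s(z)$ equals
\begin{equation}\label{eq:bbar}
\bar b(z)=\sum_i\bigl(R_iz_i-\E[h_i(X_i(z_i))]\bigr)+\E[b(X(z))],
\end{equation}
which is nonnegative by (iii) and IR. Now let $z'\leq z$. Type $X(z)$ does not
gain by reporting $X(z')$, so
\[
b(X(z))\geq\sum_i\bigl(h_i(X_i(z_i))-\ell_i(X_i(z_i),X(z'))\bigr)-s(X(z')).
\]
Condition on the path of each $X_k$ up to $z_k'$, for $k=1,\dots,m$. This
fixes the lottery $\pi_i(X(z'))$, and so (ii) and the independence of the
processes give
\[
\E[\ell_i(X_i(z_i),X(z'))]\leq\frac{z_i}{z_i'}\,\E[\ell_i(X_i(z_i'),X(z'))]
=z_i\,(R_i-\bar q_i(z')).
\]
Substituting the last two displays into (\ref{eq:bbar}) yields
$\bar b(z)\geq\bar q(z')\cdot z-\bar s(z')$.
\end{proof}

\section{Many Buyers}\label{s:many}

Fix markets $M_1,\dots,M_m$, put $R_i:=\Rev(M_i)$, and fix an optimal
mechanism for the joint market. Let $\Omega_j$ be the set of buyer $j$'s types
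in the joint market, and let $\nu_j$ be their distribution. For
$\omega\in\Omega_j$, let $s_j(\omega)$ be his interim payment, and let
$\pi_{ij}(\omega)$ be the interim lottery over his personal outcomes in market
$i$, when he reports $\omega$ and the others are truthful.

We call each $\omega\in\Omega_j$ a \emph{ticket}. If buyer $j$'s type in
market $i$ is $x$, his value for the ticket $\omega$ in that market is defined
to be his value for $\pi_{ij}(\omega)$; we denote it by $v_{ij}(x,\omega)$. A
\emph{ticket mechanism} for $(i,j)$ is an IC and IR mechanism for buyer $j$
alone, with his market-$i$ types and with outcomes
$\Omega_j\cup\{\varnothing\}$, that hands out each ticket $\omega$ with ex ante
probability at most $\nu_j(\omega)$. Let $R_{ij}$ be the maximal revenue of a
ticket mechanism for $(i,j)$.

\begin{lemma}\label{l:tickets}
Fix $i$ and a ticket mechanism for $(i,j)$ for each buyer $j$. There is an IC
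and IR mechanism for $M_i$ in which every buyer has the same payments and
interim payoffs as in his ticket mechanism. In particular,
$\sum_jR_{ij}\leq R_i$.
\end{lemma}

\begin{proof}
Run each buyer's ticket mechanism on his report, and collect its payment. Let
$\nu_j'(\omega)\leq\nu_j(\omega)$ be the ex ante probability that buyer $j$
gets $\omega$. If he gets no ticket, draw a placeholder ticket for him from the
distribution proportional to $\nu_j-\nu_j'$. (If $\nu_j'=\nu_j$ then every
report gets a ticket with probability one.) Feed the profile of tickets, real
and placeholder, into the joint mechanism as reports, and keep only the
outcome in market $i$. Replace by $\varnothing$ the personal outcome of every
buyer who has a placeholder. The result is feasible by downward closure.

When buyers are truthful their tickets are independent, with distributions
$\nu_j$. So a buyer who holds the real ticket $\omega$ receives the lottery
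$\pi_{ij}(\omega)$, whatever he reported. He therefore faces exactly his
ticket mechanism.
\end{proof}

For $p:\Omega_j\to\R_+$, let $M_{ij}(p)$ be the one-buyer market with outcomes
$\Omega_j\cup\{\varnothing\}$ and values $v_{ij}(x,\omega)-p(\omega)$. Thus
tickets are in unlimited supply but have production costs $p$. Dualizing the
supply constraints in the linear program for $R_{ij}$ gives multipliers
$p_{ij}:\Omega_j\to\R_+$ such that
\begin{equation}\label{eq:shadow}
R_{ij}=C_{ij}+r_{ij},\quad\text{where}\quad
C_{ij}:=\sum_\omega\nu_j(\omega)p_{ij}(\omega),\quad
r_{ij}:=\Rev(M_{ij}(p_{ij})).
\end{equation}

\begin{proposition}\label{p:many}
For any number of buyers,
$\Rev(M_1\times\dots\times M_m)\leq\Gamma(R_1,\dots,R_m)$.
\end{proposition}

\begin{proof}
Fix $j$, and consider the one-buyer joint market
$M_{1j}(p_{1j})\times\dots\times M_{mj}(p_{mj})$. Give type $\omega$ the
ticket $\omega$ in every market, and charge him
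$s_j(\omega)-\sum_ip_{ij}(\omega)$. The costs cancel from his payoff, so every
report gives him the same interim payoff as in the original mechanism. The new
mechanism is thus IC and IR. By Proposition \ref{p:one}, Lemma \ref{l:gamma},
and (\ref{eq:shadow}),
\[
\E[s_j]\leq\sum_iC_{ij}+\Gamma(r_{1j},\dots,r_{mj})
\leq\Gamma(R_{1j},\dots,R_{mj}).
\]
Sum over $j$, and use superadditivity, Lemma \ref{l:tickets}, and
monotonicity.
\end{proof}

\section{Completing the Proof}\label{s:complete}

\begin{theorem}\label{th:main}
For all markets $M_1,\dots,M_m$ as in Section \ref{s:prelim},
\[
\Rev(M_1\times\dots\times M_m)\leq\Gamma(\Rev(M_1),\dots,\Rev(M_m))
\leq\gamma_m\,\SRev(M_1,\dots,M_m).
\]
Conversely, for every $r\in\R_+^m$ and $\varepsilon>0$ there are one-buyer
markets with $\Rev(M_i)\leq r_i$ for all $i$ and
$\Rev(M_1\times\dots\times M_m)\geq\Gamma(r)-\varepsilon$. Each of them
consists of finitely many goods with production costs, for which the buyer has
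nonnegative additive values.
\end{theorem}

\begin{proof}
The inequalities follow from Proposition \ref{p:many} and Lemma \ref{l:gamma}.
For the converse, let $(q,s)$ be a downward mechanism with bounds $r$, let
$D>0$ bound all the $|q_i|$, and let $\delta>0$.

First we pass to finitely many types. Write $V_i=U_iZ_i$, where $Z_i$ is the
largest integer power of $1+\delta$ that does not exceed $V_i$. Since
$\log V_i$ is exponential, $U_i\in[1,1+\delta)$ is independent of $Z_i$. So
there is a fixed $u\in[1,1+\delta)^m$ with
$\E[s(u_1Z_1,\dots,u_mZ_m)]\geq\E[s(V)]$. Put
$Y_i:=u_i\min\{Z_i,(1+\delta)^L\}$. As $s$ is bounded, for large $L$ we have
$\E[s(Y)]\geq\E[s(V)]-\delta$. Note that $\P[Y_i\geq y]=u_i/y$ for every $y$
in the support of $Y_i$.

In market $i$ the buyer's type is $Y_i$. There are two goods whose values to
type $y$, net of cost, are $r_iy$ and $-Dy$. In addition, for each $t$ in the
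support of $Y_i$ there is a \emph{test good} with net value $-D'\one_{y<t}$,
where $D'$ is large. All these net values are bounded, and so they arise from
nonnegative gross values and a large enough production cost for each good.

We claim that $\Rev(M_i)\leq r_iu_i$. Let $y_0<\dots<y_L$ be the types, and
put $G_l:=u_i/y_l=\P[Y_i\geq y_l]$. In any mechanism, the lottery given to
$y_l$ has net value $w_l(y)=\alpha_ly-\beta_l(y)$, where $\alpha_l\leq r_i$
and $\beta_l$ is nonnegative and nonincreasing. By IR for $y_0$ and IC between
adjacent types, the buyer's expected payoff is at least
$\sum_{l<L}G_{l+1}(w_l(y_{l+1})-w_l(y_l))$. Hence the revenue is at most
\[
\sum_{l<L}\bigl(G_lw_l(y_l)-G_{l+1}w_l(y_{l+1})\bigr)+G_Lw_L(y_L).
\]
Each term of the sum equals $G_{l+1}\beta_l(y_{l+1})-G_l\beta_l(y_l)\leq0$,
and the last term is at most $r_iu_i$. This proves the claim.

In the joint market, charge type $y=(y_1,\dots,y_m)$ the net payment $s(y)$.
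In market $i$ give him the test good $t=y_i$. Also give him the first good
with probability $q_i(y)/r_i$ if $q_i(y)>0$, and the second with probability
$-q_i(y)/D$ if $q_i(y)<0$. Reporting $y'$ then yields the payoff
\[
q(y')\cdot y-s(y')-D'\,\#\{i:y_i'>y_i\}.
\]
By (\ref{eq:down}), this mechanism is IC and IR when $D'$ is large enough, and
its revenue is $\E[s(Y)]$. Dividing all values and costs by $1+\delta$ makes
$\Rev(M_i)\leq r_i$, and leaves a joint revenue of at least
$(\E[s(V)]-\delta)/(1+\delta)$. Since $(q,s)$ and $\delta$ were arbitrary, the
result follows.
\end{proof}

\noindent\textbf{Remark.} For one additive buyer and costless goods, the bound
$\gamma_m$ holds for $m$ independent groups of goods with \emph{arbitrary}
distributions. Hart and Reny (2019, Appendix A) prove that if valuations $X^n$
converge in distribution to $X$ then $\liminf_n\Rev(X^n)\geq\Rev(X)$, and that
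the revenues converge if the sequence is uniformly integrable. Rounding to
finer and finer grids therefore extends the bound to bounded valuations. In
general, replace the valuation of each group by $0$ when its norm exceeds $N$.
This preserves independence and does not raise any group's revenue (Hart and
Nisan 2017, Proposition 6). Then let $N\to\infty$.

\section{Estimating the Constant}\label{s:constants}

We estimate the revenue of a downward mechanism along lines parallel to the
axes. Splitting the type space according to the highest coordinate follows
Hart and Nisan (2017) and Hart and Reny (2019). Here, however, the payoff
function need not be convex, and the allocation need not be monotonic. Put
\[
g(\tau):=\frac{\tau\log\tau-\tau+1}{e\tau-1}\qquad(\tau\geq1).
\]
Then $g(1)=0$ and $g(e)=1/(e^2-1)$. The function $g$ is increasing, because
the numerator of its derivative is $e(\tau-1)-\log\tau$.

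\begin{lemma}\label{l:line}
Let $q,b:[1,\infty)\to\R$ be Borel functions with $q\leq1$ and $b\geq0$, such
that $q(z)$ and $zq(z)-b(z)$ are bounded and $b(z)\geq b(z')+q(z')(z-z')$ for
all $z'\leq z$. Let $t\geq1$. Then
\begin{equation}\label{eq:tail}
\int_t^\infty\frac{zq(z)-b(z)}{z^2}\dd z\leq1,
\end{equation}
and, whenever $1\leq a\leq t$ and $0\leq\mu\leq g(t/a)$,
\begin{equation}\label{eq:line}
\int_1^\infty\frac{zq(z)-b(z)\one_{z>t}}{z^2}\dd z
\leq\log t+\frac{1+\mu}{t}\bigl(a-b(a)\bigr)-\frac\mu t\bigl(et-b(et)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Put $c(z):=z-b(z)$ and $\kappa:=1-q\geq0$. Then $zq-b=c-z\kappa$, and
$c(z)\leq c(z')+\kappa(z')(z-z')$ for $z'\leq z$. For $z\geq a$ let
$k(z):=\inf_{[a,z]}\kappa$ and $K(z):=\int_a^zk$. We first show that
\begin{equation}\label{eq:chain}
c(z)\leq c(a)+K(z).
\end{equation}
Take a partition $a=\tau_0<\dots<\tau_N=z$ and $\varepsilon>0$. Choose
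$a=x_0\leq x_1\leq\dots\leq x_{N-1}$ so that $x_l\leq\tau_l$, the numbers
$\kappa(x_l)$ are nonincreasing, and $\kappa(x_l)\leq k(\tau_l)+\varepsilon$.
(Take $x_l=x_{l-1}$ if $k(\tau_l)=k(\tau_{l-1})$, and otherwise a point of
$(\tau_{l-1},\tau_l]$ where $\kappa$ is close enough to $k(\tau_l)$.) With
$x_N:=z$ we get
\[
c(z)-c(a)\leq\sum_{l<N}\kappa(x_l)(x_{l+1}-x_l)
\leq\sum_{l<N}\kappa(x_l)(\tau_{l+1}-\tau_l),
\]
where the second inequality is a summation by parts. Refining the partition
and letting $\varepsilon\to0$ proves (\ref{eq:chain}).

Since $(K-zk)/z^2$ is almost everywhere the derivative of $-K/z$, and
$K\geq0$, inequality (\ref{eq:chain}) and $k\leq\kappa$ give
\[
\int_t^\infty\frac{c(z)-z\kappa(z)}{z^2}\dd z\leq\frac{c(a)+K(t)}{t}.
\]
For $a=t$ this implies (\ref{eq:tail}). Also,
$\int_1^tq(z)z^{-1}\dd z\leq\log t-\int_a^tk(z)z^{-1}\dd z$. Using
(\ref{eq:chain}) once more at $z=et$, the left side of (\ref{eq:line}) minus
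its right side is at most
\[
\frac{K(t)}t+\frac\mu tK(et)-\int_a^t\frac{k(z)}z\dd z
=\int_a^{et}k(z)\psi(z)\dd z,
\]
where $\psi(z):=(1+\mu)/t-1/z$ on $[a,t]$ and $\psi(z):=\mu/t$ on $(t,et]$.
The function $\psi$ is negative before $z_0:=\max\{a,t/(1+\mu)\}$ and
nonnegative from there on. With $\tau:=t/a$, its integral is
\[
1-\frac1\tau-\log\tau+\mu\Bigl(e-\frac1\tau\Bigr)
=\Bigl(e-\frac1\tau\Bigr)(\mu-g(\tau))\leq0.
\]
As $k$ is nonincreasing and nonnegative,
$\int k\psi\leq k(z_0)\int\psi\leq0$.
\end{proof}

\begin{theorem}\label{th:constants}
For every $m\geq2$ we have $\gamma_m\leq H_m:=1+1/2+\dots+1/m$. Moreover,
\[
1.3237<1+\frac{(\log5)^2}{8}\leq\gamma_2<1.351.
\]
\end{theorem}

\begin{proof}
Let $(q,s)$ be a downward mechanism with bounds $(1,\dots,1)$, and put
$t_i:=\max_{l\neq i}V_l$. Almost surely
\[
s(V)=\sum_i\bigl(V_iq_i(V)-b(V)\one_{V_i>t_i}\bigr).
\]
Each summand is bounded in absolute value by a constant times the
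second-highest coordinate of $V$, which is integrable. When the other
coordinates are fixed, $q_i$ and $b$ satisfy the assumptions of Lemma
\ref{l:line} as functions of coordinate $i$. The conditional expectation of
the $i$th summand is then the left side of (\ref{eq:line}) with $t=t_i$.

\medskip\noindent$\bullet$ \emph{The harmonic bound.} Taking $a=1$ and $\mu=0$
gives $\E[s(V)]\leq\sum_i\E[\log t_i+1/t_i]$. Now $\log t_i$ is the maximum of
$m-1$ independent exponential variables, and $1/t_i$ is the minimum of $m-1$
independent uniform variables. Their means are $H_{m-1}$ and $1/m$, and so
$\gamma_m\leq H_m$.

\medskip\noindent$\bullet$ \emph{The upper bound for $m=2$.} Averaging the
mechanism with its mirror image, we may assume that it is symmetric. Then
$\E[s(V)]=2\int_1^\infty L(t)t^{-2}\dd t$, where $L(t)$ is the left side of
(\ref{eq:line}) for $q_1(\cdot,t)$ and $b(\cdot,t)$. Put
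\[
\mu(t):=g(\min\{t,e\}),\qquad\eta(t):=e^2\mu(t/e)\,\one_{t\geq e}.
\]
Then $\mu(t)\leq g(t)$ for all $t\geq1$. For $t\geq e$ we have $\mu(t)=g(e)$
and $\eta(t)\leq e^2g(e)=1+\mu(t)$. So we may average (\ref{eq:line}) for
$a=t/e$, with weight $\eta/(1+\mu)$, and for $a=1$, with the remaining weight.
Using $b(1,t)\geq0$, this gives
\[
L(t)\leq\log t+\frac{1+\mu(t)-\eta(t)}t
+\frac{\eta(t)}t\Bigl(\frac te-b\Bigl(\frac te,t\Bigr)\Bigr)
-\frac{\mu(t)}t\bigl(et-b(et,t)\bigr),
\]
where the $\eta$-terms are absent for $t<e$. Integrate against $t^{-2}$. All
the integrals converge, since $b$ grows at most linearly. The substitution
$t=e\tau$ turns $\eta(t)t^{-3}\dd t$ into $\mu(\tau)\tau^{-3}\dd\tau$. Hence
the term $(\mu-\eta)/t$ integrates to zero, and the two $b$-terms cancel by
symmetry. What is left is
\[
\gamma_2\leq\frac32-(e-1)\int_1^\infty\frac{\mu(t)}{t^2}\dd t
=\frac32-\frac1{e(e+1)}-(e-1)\int_1^e\frac{g(t)}{t^2}\dd t.
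\]
To evaluate this, write $g(t)/t^2=\phi(t)/(e-1/t)$, where
$\phi(t):=(t\log t-t+1)/t^3$. We have
\[
\alpha:=\int_1^e\phi(t)\dd t=\frac12-\frac1e-\frac1{2e^2},\qquad
\beta:=\int_1^e\frac{\phi(t)}t\dd t=\frac1{12}-\frac1{4e^2}-\frac1{3e^3}.
\]
By the Cauchy--Schwarz inequality,
$\int_1^eg(t)t^{-2}\dd t\geq\alpha^2/(e\alpha-\beta)>0.02919$. Therefore
$\gamma_2<1.5-0.09893-0.05015<1.351$.

\medskip\noindent$\bullet$ \emph{The lower bound for $m=2$.} On the square
$[1,5)^2$ put
\[
q(z):=\Bigl(\frac{z_2-1}4,\frac{z_1-1}4\Bigr),\qquad s(z):=\frac{z_1z_2-1}4,
\]
and outside it put $q:=(1,1)$ and $s:=6$. Then
\[
b(z)=z_1+z_2-6+\tfrac14(5-z_1)^+(5-z_2)^+,
\]
which equals $(z_1-1)(z_2-1)/4$ on the square and is nonnegative everywhere.
Along any ray with a nonnegative direction $d$, the last term of $b$ is a
product of two nonnegative, nonincreasing, convex functions. So $b$ is convex
along the ray, and its right derivative there is $q\cdot d$. This gives
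(\ref{eq:down}). The revenue is
\[
\frac14\Bigl((\log5)^2-\frac{16}{25}\Bigr)+6\cdot\frac9{25}
=2+\frac{(\log5)^2}4.\qedhere
\]
\end{proof}

\section{Entry Fees}\label{s:fee}

An \emph{entry-fee mechanism} consists of an IC and IR mechanism for each
market and a fee $t_j\geq0$ for each buyer. The $m$ mechanisms are run
separately on all the reports. If the sum of buyer $j$'s $m$ interim payoffs,
computed at his reported types, is at least $t_j$, then he receives his
outcomes and makes his payments, plus the fee. Otherwise he receives nothing
and pays nothing. Such a mechanism is IC and IR, because a buyer whose true sum
is $U$ gets $(U-t_j)^+$ by being truthful, and no report gives him more. Let
$\ERev$ be the supremum of the revenues of entry-fee mechanisms. Zero fees
show that $\ERev\geq\SRev$.

\begin{theorem}\label{th:fee}
For all markets $M_1,\dots,M_m$ as in Section \ref{s:prelim},
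\[
\Rev(M_1\times\dots\times M_m)\leq4\,\SRev+2\,\ERev\leq6\,\ERev.
\]
\end{theorem}

\begin{proof}
We use the tickets of Section \ref{s:many}. Fix a buyer $j$. For each market
$i$, consider the transportation problem that partially matches his
market-$i$ types, with their prior probabilities as masses, to tickets, with
masses $\nu_j$, so as to maximize the total value $v_{ij}$. Its dual solution
consists of $u_i(x)\geq0$ and $w_i(\omega)\geq0$ with
$u_i(x)+w_i(\omega)\geq v_{ij}(x,\omega)$. Equality holds on matched pairs,
and every type with $u_i>0$ and every ticket with $w_i>0$ is fully matched.

Allocating according to the optimal matching and charging $w_i(\omega)$ for
$\omega$ is therefore a ticket mechanism. It has payoffs $u_i$ and revenue
$\E[w_i]$, where $\omega$ is distributed according to $\nu_j$. It remains a
ticket mechanism if we add a fee $t$ and serve only the types with
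$u_i\geq t$. Hence
\begin{equation}\label{eq:walras}
\E[w_i]\leq R_{ij}\qquad\text{and}\qquad
t\,\P[u_i\geq t]\leq R_{ij}\quad\text{for all }t>0.
\end{equation}
By Lemma \ref{l:tickets}, the mechanisms without fees can be run for all
buyers at once, and their payments are nonnegative. Thus
$\ERev\geq\sum_jB_j$, where $B_j:=\sup_{t\geq0}t\,\P[\sum_iu_i\geq t]$ for the
functions $u_i$ of buyer $j$.

For a type $\omega=(x_1,\dots,x_m)$ of buyer $j$, put
$W_i(\omega):=v_{ij}(x_i,\omega)$, and let $b:=\sum_iW_i-s_j$ be his payoff in
the optimal joint mechanism. Fix all the coordinates of $\omega$ except $x_i$.
Giving type $x_i$ the ticket $\omega$ for the payment $W_i-p_{ij}-b$ is an IC
and IR mechanism for $M_{ij}(p_{ij})$. Delete from its menu the options with
negative payments, add the null option, and let the buyer choose again. Types
whose payment was nonnegative can keep their choices. So, by independence,
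$\E[(W_i-p_{ij}-b)^+]\leq r_{ij}$.

Now subtract $b$ from the value in a market where $u_i(x_i)$ is highest, and
use $W_i\leq w_i+u_i$ in all the other markets. This gives
\[
s_j\leq\sum_i\bigl(p_{ij}+(W_i-p_{ij}-b)^+\bigr)+\sum_iw_i+\Delta,\qquad
\Delta:=\sum_iu_i-\max_iu_i.
\]
With $\rho:=\sum_iR_{ij}$, (\ref{eq:shadow}) and (\ref{eq:walras}) yield
$\E[s_j]\leq2\rho+\E[\Delta]$.

We bound $\E[\Delta]$ by the truncation argument of Babaioff et al.\ (2020)
and Cai et al.\ (2021). If $\rho=0$ then $\Delta=0$. Otherwise let
$N_t:=\#\{i:u_i>t\}$ and $S:=\sum_i\min\{u_i,\rho/2\}$. Then
\[
\Delta=\int_0^\infty(N_t-1)^+\dd t
\leq S+\int_{\rho/2}^\infty\binom{N_t}2\dd t.
\]
The $u_i$ are independent, so (\ref{eq:walras}) gives
$\E\binom{N_t}2\leq\rho^2/(2t^2)$, and the last integral has mean at most
$\rho$. It also gives
$\operatorname{Var}(S)\leq\sum_i\int_0^{\rho/2}2t\,\P[u_i>t]\dd t\leq\rho^2$.
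By Cantelli's inequality $\P[S\geq\E[S]-\rho]\geq1/2$, and so
$\E[S]\leq\rho+2B_j$. Altogether $\E[s_j]\leq4\sum_iR_{ij}+2B_j$. Sum over $j$
and apply Lemma \ref{l:tickets}.
\end{proof}

\appendix

\section{Appendix: Many Markets}\label{s:asymptotic}

\begin{theorem}\label{th:asymptotic}
As $m\to\infty$, $\gamma_m=\log m-\log\log\log m+O(1)$.
\end{theorem}

The lower bound comes from selling the bundle of all goods at one price. This
needs no test goods, so the formula is tight also for one buyer and $m$
costless independent goods.\footnote{Hart and Nisan (2017) remark that the
bundle of $m$ equal-revenue goods earns $m\log m+\Theta(m)$. The theorem
corrects the second-order term: a price within $O(m)$ of $m\log m$ is refused
with probability bounded away from zero.}

\begin{proof}
Let $m$ be large.

\medskip\noindent$\bullet$ \emph{Lower bound.} Put
$\lambda:=(\log\log m)/m$ and $W:=\min\{V_1,1/\lambda\}$. Then
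$\E[W]=1+\log(1/\lambda)$ and $\E[W^2]\leq2/\lambda$, and so
\[
1-\E[e^{-\lambda V_1}]\geq\lambda\E[W]-\frac{\lambda^2}2\E[W^2]
\geq\lambda\log\frac1\lambda.
\]
For the price $p:=m(\log(1/\lambda)-1)$, Markov's inequality gives
\[
\P[|V|<p]\leq\exp\Bigl(\lambda p-m\lambda\log\frac1\lambda\Bigr)
=\frac1{\log m}.
\]
The bundle thus earns at least $m(\log m-\log\log\log m-2)$.

\medskip\noindent$\bullet$ \emph{Upper bound.} Let $(q,s)$ be a downward
mechanism with bounds $(1,\dots,1)$. Put $\theta:=\frac14\log\log m$,
$T:=m/\theta$, $N:=m\log m$, and $V^*:=\max_iV_i$.

On the event $V^*>N$, bound $s$ by $V_iq_i-b$ for the highest coordinate $i$,
plus the sum of the other coordinates. The first part contributes at most $m$
in expectation, by (\ref{eq:tail}) with $t=\max\{N,\max_{l\neq i}V_l\}$. For
the second part, separate the coordinates below $N$ from those above it. We
get
\[
\E[s(V)\one_{V^*>N}]\leq m+m\Bigl(\frac mN\log N
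+\int_N^\infty\frac1z\cdot\frac mz\dd z\Bigr)=O(m).
\]

For the event $V^*\leq N$, put $c(z):=|z|-b(z)$ and $\kappa_i:=1-q_i\geq0$.
Then $s(z)=c(z)-\kappa(z)\cdot z$, and so
\begin{equation}\label{eq:split}
\E[s(V)\one_{V^*\leq N}]\leq\E[c(V)\one_{V^*\leq N}]-J,\qquad
J:=\E[\kappa(V)\cdot V\,\one_{V^*\leq T}].
\end{equation}
Define $V'\leq V$ as follows. If $V_i\leq T$ let $V_i':=V_i$, and otherwise
draw $V_i'$ independently from the density $1/(z\log T)$ on $[1,T]$. The
$V_i'$ are independent, with density $z^{-2}(1+z/(T\log T))$ on $[1,T]$. Their
means are at most $\log T+1$, and their variances are at most $2T$.

Let $F$ be the event $|V'|\leq2m\log T$. By (\ref{eq:down}) we have both
$c(V)\leq|V'|+\kappa(V')\cdot(V-V')$ and $c(V)\leq|V|$. Use the first on $F$
and the second off $F$. With $Y_i:=V_i\one_{T<V_i\leq N}$, whose mean is
$\log(N/T)$, this gives
\begin{equation}\label{eq:three}
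c(V)\one_{V^*\leq N}\leq|V'|+\one_F\sum_i\kappa_i(V')Y_i
+\one_{F^c}\sum_iY_i.
\end{equation}
The first term has mean at most $m(\log T+1)$.

For the second term, condition on $V_i>T$. Then $V'$ is independent of $V_i$,
and on the set where $|z|\leq2m\log T$ its density satisfies
\[
\frac1{z_i\log T}\prod_{l\neq i}\frac1{z_l^2}
\Bigl(1+\frac{z_l}{T\log T}\Bigr)
\leq\frac{e^{2\theta}}{\log T}\;z_i\prod_l\frac1{z_l^2}.
\]
Hence the second term of (\ref{eq:three}) has mean at most
$J\,e^{2\theta}\log(N/T)/\log T$. This is at most $J$ for large $m$, because
$e^{2\theta}=\sqrt{\log m}$ and $N/T=\theta\log m$.

For the third term, $F^c$ implies $\sum_{l\neq i}V_l'>2m\log T-T$, an event
that is independent of $Y_i$. By Chebyshev's inequality, the third term has
mean at most
\[
m\log(N/T)\cdot\frac{2mT}{(m\log T-m-T)^2}=o(m).
\]
Substituting into (\ref{eq:split}), the term $J$ cancels. Thus
$\E[s(V)]\leq m\log T+O(m)$, uniformly over all mechanisms, and
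$\log T=\log m-\log\log\log m+\log4$.
\end{proof}

\section*{References}
\addcontentsline{toc}{section}{References}
\begin{list}{}{\leftmargin1.8em\itemindent-1.8em}

\item Alaei, S. (2014), ``Bayesian Combinatorial Auctions: Expanding Single
Buyer Mechanisms to Many Buyers,'' \emph{SIAM Journal on Computing} 43,
930--972.

\item Babaioff, M., N. Immorlica, B. Lucier, and S. M. Weinberg (2020), ``A
Simple and Approximately Optimal Mechanism for an Additive Buyer,''
\emph{Journal of the ACM} 67, Article 24; \emph{arXiv} 1405.6146.

\item Bei, X. and Z. Huang (2011), ``Bayesian Incentive Compatibility via
Fractional Assignments,'' \emph{SODA 2011}, 720--733.

\item Cai, Y., N. R. Devanur, and S. M. Weinberg (2021), ``A Duality-Based
Unified Approach to Bayesian Mechanism Design,'' \emph{SIAM Journal on
Computing} 50; \emph{arXiv} 1812.01577.

\item Carroll, G. (2017), ``Robustness and Separation in Multidimensional
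Screening,'' \emph{Econometrica} 85, 453--488.

\item Giannakopoulos, Y. and J. Hahn (2026), ``On the Power of Determinism in
Multi-Item Auctions,'' \emph{arXiv} 2609.35711.

\item Hart, S. and N. Nisan (2013), ``The Menu-Size Complexity of Auctions,''
\emph{EC 2013}, 565--566; \emph{arXiv} 1304.6116.

\item Hart, S. and N. Nisan (2017), ``Approximate Revenue Maximization with
Multiple Items,'' \emph{Journal of Economic Theory} 172, 313--347.

\item Hart, S. and P. J. Reny (2019), ``The Better Half of Selling
Separately,'' \emph{ACM Transactions on Economics and Computation} 7;
\emph{arXiv} 1712.08973.

\item Hartline, J. D., R. Kleinberg, and A. Malekian (2015), ``Bayesian
Incentive Compatibility via Matchings,'' \emph{Games and Economic Behavior}
92.

\item Huang, Y. (2026), ``A Bulow--Klemperer Theorem for Bundling and Improved
Approximation Bounds for Simple Auctions,'' \emph{arXiv} 2610.24973.

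\item Kupfer, R. (2017), ``A Note on Approximate Revenue Maximization with Two
Items,'' \emph{arXiv} 1712.03518.

\item Li, X. and A. C.-C. Yao (2013), ``On Revenue Maximization for Selling
Multiple Independently Distributed Items,'' \emph{Proceedings of the National
Academy of Sciences} 110, 11232--11237.

\item Myerson, R. B. (1981), ``Optimal Auction Design,'' \emph{Mathematics of
Operations Research} 6, 58--73.

\item Yao, A. C.-C. (2015), ``An $n$-to-1 Bidder Reduction for Multi-item
Auctions and Its Applications,'' \emph{SODA 2015}, 92--109.

\end{list}

\end{document}
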